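# Taylor linear attention can run on the square root of its features

Claude

*Autonomous unpublished manuscript*

## Abstract

The Based architecture (Arora et al., 2024) improves recall by using a Taylor feature map to enlarge the state of linear attention. With keys of dimension $d'$, values of dimension $d\ge d'$ and a Taylor polynomial of order $2p$, a head stores $\Theta(d\,d'^{2p})$ numbers. We ask how much of this state is needed to produce the head's outputs. We show that reproducing the outputs on $N$ tokens to additive error $\varepsilon$ takes

$$\tilde\Theta\big(d\cdot\min\{N,\ d'^p/\varepsilon,\ d'^{2p}\}\big)$$

bits of recurrent state. The norms of queries and keys enter only through logarithms. At the second order used in Based, the Taylor map therefore multiplies usable memory by $\min\{1/\varepsilon,d'\}$, up to logarithms. We prove that neither a fixed feature map nor a reweighted KV-cache attains the bound. We attain it efficiently by combining a sampled cache with a linear attention whose features change along the sequence.

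## 1 Introduction

The size of a language model's recurrent state limits both its recall and its generation speed. Arora et al. (2024) document this tradeoff and prove that recall over $N$ tokens needs $\Omega(N)$ bits of state. Their architecture, Based, pairs small attention windows with Taylor linear attention. They favor the second-order Taylor map partly because it raises the state of a head from about $d'd$ to about $d'^2d/2$ numbers at no cost in parameters.

A large state is necessary for recall, but a head need not be able to use all of it. The rest of the network sees the state only through weighted averages of the values. We therefore ask: *how much of the Taylor state can be seen in the outputs of the head, and can the head be run on that much memory?*

We find that the answer is set by the output error $\varepsilon$. Until its state saturates, a head of order $2p$ is worth a KV-cache of about $d'^p/\varepsilon$ tokens (Theorem 3.1). For fixed $\varepsilon$, this is the square root of its number of features. The same quantity bounds the recall of any Based model that tolerates errors of size $\varepsilon$ in its heads (Corollary 3.4).

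Two standard ways of shrinking a state fail to realize this saving.

1. *A smaller feature map* saves at most a constant factor, even if it is random and $\varepsilon=1/20$ (Theorem 3.5).
2. *A reweighted subset of the tokens* needs $\Omega(d'^p/\varepsilon^2)$ tokens whenever $\varepsilon\ge d^{-1/2}$ (Theorem 3.6).

We reach the optimum with a hybrid (Theorem 5.1). A small cache holds a random sample of the tokens, and a linear attention estimates the error of that sample. To avoid a polynomial dependence on norms, the features must adapt to the keys seen so far. Changing a feature map would normally invalidate what has already been written to the state. Our main technical contribution is a family of evolving random features under which old writes stay unbiased (Lemma 4.1).

| Method | State size on long sequences |
|---|---|
| Standard Taylor recurrence | $\Theta(d\,d'^{2p})$ numbers |
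| Any fixed feature map | $\Omega(d\,d'^{2p})$ numbers |
| Any reweighted cache | $\Omega(d\,d'^p\min\{d,\varepsilon^{-2}\})$ numbers |
| Compressed head (Section 4) | $\tilde O(d\,d'^p/\varepsilon)$ bits |
| Any recurrent model | $\Omega(d\min\{d'^p/\varepsilon,\ d'^{2p}\})$ bits |

## 2 Preliminaries and Related Work

**Taylor linear attention.** A head receives tokens $(q_t,k_t,v_t)\in\mathbb R^{d'}\times\mathbb R^{d'}\times\mathbb R^d$ for $t\le N$ and outputs

$$y_t=\frac{\sum_{j\le t}T(q_t^\top k_j)\,v_j}{\sum_{j\le t}T(q_t^\top k_j)},\qquad T(x)=\sum_{i=0}^{2p}\frac{x^i}{i!}.\tag{1}$$

This is linear attention (Katharopoulos et al., 2020) with $\Theta(d'^{2p})$ features. Based takes $p=1$, following Zhang et al. (2024), and projects queries and keys to a dimension $d'\le d$.

We assume $d'\le d$, $\|v_t\|\le1$ and $\|q_t\|,\|k_t\|\le R$, where $R\ge1$ and norms are Euclidean. Any temperature is absorbed into the queries and keys. Throughout, $p$ is fixed and all constants depend only on $p$. We write $\Lambda=\log_2(2NRd/\varepsilon)$, and a tilde hides powers of $\Lambda$.

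**Recurrent models.** As in Arora et al. (2024), a recurrent model computes each state from the previous state and the current token by an arbitrary function. Its output is a function of the current state and query. Its *state size* is the number of bits carried between tokens. We also allow random coins.

**Definition 2.1.** A model *$\varepsilon$-simulates* the head if, for every input of length at most $N$, its outputs satisfy $\|\hat y_t-y_t\|\le\varepsilon$ for all $t$ with probability at least $1-1/N$.

**Polynomial attention.** The closest work is LevAttention (Kannan et al., 2024). For the kernel $x^{2p}$, it finds $O(d'^p/\varepsilon)$ keys that include every key able to receive attention weight $\varepsilon$. This does not determine the output, because the small weights can carry nearly all of the mass.

Sampling by leverage scores or Lewis weights accounts for the small weights at a cost of $\varepsilon^{-2}$, and can be done online (Cohen and Peng, 2015; Cohen et al., 2016; Woodruff and Yasuda, 2023). Our sampling rule is a rounded form of the online Lewis weights. Li et al. (2020) prove a square-root saving at constant $\varepsilon$ for scalar $\ell_{2p}$ subspace sketches. PolySketchFormer (Kacham et al., 2024) uses fixed random features, with error measured against the norms of the queries and keys.

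**Compressing softmax attention.** Kochetkova et al. (2025), Liberty et al. (2026) and Chen et al. (2026) study the memory needed to approximate softmax attention. For scores bounded by $\rho$, Liberty et al. give a cache of $O(\sqrt d\,e^{\rho+o(\rho)}/\varepsilon)$ tokens and show that the dependence on $e^\rho$ is necessary. Our bit lower bound and our cache lower bound adapt their hard instances to the Taylor kernel. Our upper bound, measured in tokens, has no factor $\sqrt d$ and is polylogarithmic in the scores.

**Hybrid estimators.** Scatterbrain (Chen et al., 2021) adds sparse and low-rank attention to form an unbiased estimate. Hutch++ (Meyer et al., 2021) improves $\varepsilon^{-2}$ to $\varepsilon^{-1}$ in trace estimation by applying a second estimator to the residual of a first. We use both ideas. We also use products of random projections as polynomial features (Kar and Karnick, 2012).

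## 3 The Memory-Precision Tradeoff

In this section, we determine the state size that a Taylor head needs and show that the standard forms of compression do not reach it. Proofs are in Appendix A.

### 3.1 The usable state of a head

**Theorem 3.1.** Let $N\ge3$, $R\ge d'^{1/4}$ and $0<\varepsilon\le1/20$. Put

$$N_\varepsilon=\min\{N,\ d'^p/\varepsilon,\ d'^{2p}\}.$$

(a) Every recurrent model that $\varepsilon$-simulates the head has state size $\Omega(d\,N_\varepsilon)$.

(b) Some deterministic recurrent model $\varepsilon$-simulates the head with state size $O(\Lambda^2 d\,N_\varepsilon)$.

The condition on $R$ only asks that sign vectors be allowed under the usual $1/\sqrt{d'}$ temperature.

For comparison, a ReLU head with the same projections stores $d'(d+1)$ numbers and retrieves $d'$ values exactly when its keys are the standard basis vectors. At constant $\varepsilon$, a second-order Taylor head holds no more than this, up to logarithms. Its advantage grows in proportion to $1/\varepsilon$ and stops growing near $\varepsilon=1/d'$.

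**Remark 3.2.** If a prompt is compressed once, after prefill, then $O(d\,d'^p/\varepsilon+d\,d'\Lambda)$ bits answer all queries (Lemma A.6). The proof of (a) also applies to such summaries. The two bounds agree up to a constant factor when $N_\varepsilon=d'^p/\varepsilon\ge d'\Lambda$.

**Remark 3.3.** The error is additive, on the scale of the values. If we instead require $\|\hat y_t-y_t\|\le\|y_t\|/20$, the proof of (a) gives $\Omega(d\min\{N,d'^{2p}\})$. The full state is thus useful to a network that can amplify small outputs.

Now consider a causal model of any depth, built from $H$ Taylor heads, position-wise maps, and other mixers such as windows and short convolutions. Suppose the other mixers carry $B$ bits of state in total. Call the model *$\varepsilon$-robust* if, under all perturbations of norm at most $\varepsilon$ to each head output, its answers remain correct and its head inputs obey the norm bounds.

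**Corollary 3.4.** If an $\varepsilon$-robust model solves associative recall for $J$ key-value pairs with $V$ possible values, then

$$J\log_2V\le B+O(H\Lambda^2d\,d'^p/\varepsilon).$$

Counting the stored state alone would give $d'^{2p}$ in place of $d'^p/\varepsilon$.

### 3.2 Limits of feature maps and caches

**Theorem 3.5.** Let $\phi,\psi:\mathbb R^{d'}\to\mathbb R^D$ be any maps, possibly random but drawn independently of the input. Suppose that replacing $T(q^\top k)$ by $\phi(q)^\top\psi(k)$ in (1) gives a $\frac1{20}$-simulation of the head. If $R\ge d'^{1/4}$ and $N\ge Cd'^{4p}$ for a large enough constant $C$, then $D=\Omega(d'^{2p})$.

A *reweighted cache* assigns a real weight $\omega_j$ to each token and stores the tokens of nonzero weight. The next bound holds even if the cache is chosen offline and is given the exact denominator.

**Theorem 3.6.** Let $R\ge d'^{1/4}$ and $\varepsilon\le1/20$. There are $O(d\,d'^p)$ tokens and $O(d'^p)$ queries such that any weights satisfying

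$$\Big\|\sum_j(\omega_j-1)\,T(q^\top k_j)\,v_j\Big\|\le\varepsilon\sum_jT(q^\top k_j)$$

for all these queries have $\Omega(d'^p\min\{d,\varepsilon^{-2}\})$ nonzero entries.

## 4 The Compressed Head

The model in Theorem 3.1(b) comes from a covering argument and has no efficient update. In this section, we build an explicit one.

Put $u_j=(v_j,1)$, so that the numerator and denominator of (1) form one vector:

$$F(q)=\sum_{j\le t}T(q^\top k_j)u_j=\sum_{i=0}^{2p}\frac{M_i(q)}{i!},\qquad M_i(q)=\sum_{j\le t}(q^\top k_j)^iu_j.$$

We store $M_0$ and $M_1$ as usual, in $O(d\,d')$ numbers. Each degree $i\in\{2,\dots,2p\}$ gets its own copy of the two components below. For Based, there is only the copy with $i=2$.

Increase $R$ to a power of two and set

$$\mu=\big\lceil5+32\,d'\ln(1+NR^4)\big\rceil.$$

The size parameter is an integer $m\ge\mu$. Let $\theta$ be the power of two in $[m/\mu,\,2m/\mu)$.

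### 4.1 A sampled cache

We maintain a weighted Gram matrix of the keys, starting from $G_0=R^{-2}I$. At token $t$, let $\tau_t=k_t^\top G_{t-1}^{-1}k_t$. Let $r_t$ be the smallest element of $\{1,\frac14,\frac1{16},\dots\}$ that is at least $\min\{1,\max\{\sqrt{\tau_t},1/N\}\}$. Set

$$s_t=r_t^{(i-2)/2},\qquad w_t=r_t^{\,i},\qquad G_t=G_{t-1}+s_t^2\,k_tk_t^\top.$$

The weight $w_t$ is large when $k_t$ points in a direction that earlier keys cover poorly.

We cache each token independently with probability $\pi_t=\min\{1,\theta w_t\}$ and give it weight $1/\pi_t$. Let $\chi_t$ be the indicator that it is cached. The coefficient that the cache fails to account for is

$$\xi_t=1-\chi_t/\pi_t.$$

### 4.2 Linear attention with evolving features

A *probe* is a random vector $\zeta_t\in\mathbb R^{d'}$. It starts as $R^{-1}$ times a uniform sign vector and is updated with a fresh random sign at each token:

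$$\zeta_t=\zeta_{t-1}\pm s_tk_t.$$

Similar random sums are used to estimate leverage scores (Spielman and Srivastava, 2008) and in ensemble sampling (Lu and Van Roy, 2017). The property we need compares a probe at two different times.

**Lemma 4.1.** For every $q$ and all $j\le t$,

$$\mathbb E\big[\langle q,\zeta_t\rangle\,\langle G_j^{-1}k_j,\zeta_j\rangle\big]=q^\top k_j.$$

*Proof.* The signs are independent and centered, so $\mathbb E\,\zeta_t\zeta_j^\top=G_j$. ∎

A key can therefore be written with the probe available on its arrival and read with any later version of that probe.

**Feature map.** We keep independent probes $\zeta^{ab}$ for $a\le m$ and $b\le i$. The query features, key features and KV-state at time $t$ are

$$\phi_a(q)=\prod_{b=1}^i\langle q,\zeta_t^{ab}\rangle,\qquad \psi_a(j)=\prod_{b=1}^i\langle G_j^{-1}k_j,\zeta_j^{ab}\rangle,\qquad A_a=\sum_{j\le t}\xi_j\,\psi_a(j)\,u_j.$$

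The estimate adds the two components:

$$\hat M_i(q)=\sum_{j\le t}\frac{\chi_j}{\pi_j}(q^\top k_j)^iu_j+\frac1m\sum_{a=1}^m\phi_a(q)A_a.\tag{2}$$

**Proposition 4.2.** Let $P_i(q)=1+\sum_{j\le t}|q^\top k_j|^i$. The cache holds at most $2m$ tokens in expectation. For every $t\le N$ and $\|q\|\le R$,

$$\mathbb E\,\|\hat M_i(q)-M_i(q)\|^2\le\frac{2\cdot3^i\mu^i}{m^2}\,P_i(q)^2.$$

The error thus falls as $1/m$. Sampling contributes one factor of $m^{-1/2}$, and the linear attention contributes the other.

## 5 Efficient Implementation

**Baseline.** The standard recurrence updates $\Theta(d\,d'^{2p})$ numbers at every token.

**Algorithm.** We take $m=\Theta(\mu^p/\varepsilon)$ and run $O(\log N)$ independent copies of Section 4. Each copy forms $\hat F=\sum_i\hat M_i/i!$ and divides its first $d$ coordinates by its last. We output a candidate that lies within $\varepsilon/2$ of more than half of the candidates.

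**Theorem 5.1.** For all $N\ge3$, $R\ge1$ and $0<\varepsilon<1$, the compressed head $\varepsilon$-simulates (1) with state size

$$O(\Lambda^{p+2}d\,d'^p/\varepsilon).$$

Each token costs $O(\Lambda^{p+1}d\,d'^p/\varepsilon)$ arithmetic operations and one $d'\times d'$ linear solve per degree.

*Analysis.* The state consists of the caches, the probes, the vectors $A_a$, the matrices $G_t$ and the terms of degrees $0$ and $1$. No other randomness is stored. In real arithmetic, rank-one updates of $G_t^{-1}$ replace the linear solves at a cost of $O(d'^2)$ operations.

## 6 Conclusion

The outputs of a Taylor head, read to error $\varepsilon$, depend on about $d'^p/\varepsilon$ tokens' worth of memory until the state saturates. A sampled cache and a linear attention with evolving features run the head within that budget.

The results are asymptotic. At the value $d'=16$ used in Based, our constants and logarithms outweigh the saving, and we report no experiments. The efficient construction also assumes that the input is independent of its coins, as when scoring a given text. The deterministic construction handles inputs that depend on earlier outputs, but we do not know how to make its update efficient.

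## References

- S. Arora, S. Eyuboglu, M. Zhang, A. Timalsina, S. Alberti, D. Zinsley, J. Zou, A. Rudra, C. Ré. Simple linear attention language models balance the recall-throughput tradeoff. ICML, 2024.
- B. Chen, T. Dao, E. Winsor, Z. Song, A. Rudra, C. Ré. Scatterbrain: Unifying sparse and low-rank attention. NeurIPS, 2021.
- J. Y. Chen, Y. Feng, P. Indyk, M. Kapralov, E. Kochetkova, B. Prokhorov. Towards tight bounds for streaming attention. arXiv:2606.07205, 2026.
- M. B. Cohen, C. Musco, J. Pachocki. Online row sampling. APPROX, 2016.
- M. B. Cohen, R. Peng. $\ell_p$ row sampling by Lewis weights. STOC, 2015.
- P. Kacham, V. Mirrokni, P. Zhong. PolySketchFormer: Fast transformers via sketching polynomial kernels. ICML, 2024.
- R. Kannan, C. Bhattacharyya, P. Kacham, D. P. Woodruff. LevAttention: Time, space, and streaming efficient algorithm for heavy attentions. arXiv:2410.05462, 2024.
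- P. Kar, H. Karnick. Random feature maps for dot product kernels. AISTATS, 2012.
- A. Katharopoulos, A. Vyas, N. Pappas, F. Fleuret. Transformers are RNNs. ICML, 2020.
- E. Kochetkova, K. Sheth, I. Han, A. Zandieh, M. Kapralov. Streaming attention approximation via discrepancy theory. arXiv:2502.07861, 2025.
- M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- D. R. Lewis. Finite dimensional subspaces of $L_p$. Studia Mathematica, 1978.
- Y. Li, R. Wang, D. P. Woodruff. Tight bounds for the subspace sketch problem with applications. SODA, 2020.
- E. Liberty, A. Andoni, E. Kleiner. Nearly optimal attention coresets. arXiv:2605.05602, 2026.
- X. Lu, B. Van Roy. Ensemble sampling. NeurIPS, 2017.
- R. A. Meyer, C. Musco, C. Musco, D. P. Woodruff. Hutch++: Optimal stochastic trace estimation. SOSA, 2021.
- D. A. Spielman, N. Srivastava. Graph sparsification by effective resistances. STOC, 2008.
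- R. Tomioka, T. Suzuki. Spectral norm of random tensors. arXiv:1407.1870, 2014.
- D. P. Woodruff, T. Yasuda. Online Lewis weight sampling. SODA, 2023.
- M. Zhang, K. Bhatia, H. Kumbong, C. Ré. The Hedgehog & the Porcupine: Expressive linear attentions with softmax mimicry. ICLR, 2024.

## A Theoretical Results

We first collect basic estimates. We then prove the lower bounds, analyze the compressed head, and give the deterministic construction.

### A.1 Basic estimates

**Notation.** The positive constants $c,C$ depend only on $p$ and may change between lines. We write $Z(q)$ for the last coordinate of $F(q)$, which is the denominator of (1).

At a global minimum $x$ of $T$, we have $T'(x)=0$. Hence $x\ne0$ and $T(x)=x^{2p}/(2p)!>0$. So $T$ is positive, and

$$c(1+x^{2p})\le T(x)\le C(1+x^{2p})\qquad\text{for all }x.$$

Since $|x|^i\le1+x^{2p}$ for $i\le2p$, every sequence of $t\ge1$ tokens satisfies

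$$Z(q)\ge ct,\qquad P_i(q)\le C\,Z(q).\tag{3}$$

**Lemma A.1.** Suppose $\|\hat F-F\|\le\delta Z$ with $\delta\le1/2$. Then the corresponding outputs satisfy $\|\hat y-y\|\le4\delta$.

*Proof.* Write $F=(Y,Z)$ and $\hat F=(\hat Y,\hat Z)$. Then

$$\hat y-y=\frac{(\hat Y-Y)-y(\hat Z-Z)}{\hat Z},$$

where $\|y\|\le1$ and $\hat Z\ge Z/2$. ∎

**Lemma A.2.** For some $\beta=O(\Lambda)$, truncating every input coordinate toward zero to a multiple of $2^{-\beta}$ changes each output by at most $\varepsilon/4$.

*Proof.* Truncation preserves the norm bounds. Both $T$ and $|T'|$ are at most $CR^{4p}$ on $[-R^2,R^2]$. So each summand of $F$ changes by at most $CR^{4p+1}\sqrt d\,2^{-\beta}$. Apply (3) and Lemma A.1. ∎

### A.2 The lower bounds

All three bounds use the same keys. Let $\Delta=T(\sqrt{d'})$, so that $\Delta\ge1$ and $\Delta=\Theta(d'^p)$.

**Lemma A.3.** There is a constant $C_0$ with the following property. For every $m\ge1$, there are keys $k_1,\dots,k_m$ of norm $d'^{1/4}$ for which $K_{ab}=T(k_a^\top k_b)$ satisfies $0<K_{ab}\le K_{aa}=\Delta$ and

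$$\sum_{b\ne a}(K_{ab}+K_{ab}^2)\le C_0(m-1)\qquad\text{for every }a.$$

*Proof.* Draw $2m$ independent uniform keys from $d'^{-1/4}\{\pm1\}^{d'}$. We have $K_{ab}\le\Delta$ because $T(x)\le T(|x|)$ and $T$ increases on $[0,\infty)$.

For $a\ne b$, the score $k_a^\top k_b$ is a normalized sum of independent signs. Khintchine's inequality gives $\mathbb E(K_{ab}+K_{ab}^2)\le C_1$ for a constant $C_1$. Fix a draw whose total over ordered pairs $a\ne b$ is at most $4m^2C_1$. At least $m$ rows then have sum at most $4mC_1$. Keep $m$ of these keys and take $C_0=8C_1$. For $m=1$, the required sum is empty. ∎

**Proof of Theorem 3.1(a).** Apply Lemma A.3 with

$$m=\min\Big\{N-1,\ \Big\lceil\frac{\min\{\Delta/\varepsilon,\ \Delta^2\}}{100\,C_0}\Big\rceil\Big\}=\Omega(N_\varepsilon).$$

Feed the model these keys with zero queries and independent uniform values $v_a\in d^{-1/2}\{\pm1\}^d$.

To estimate $v_a$ from the resulting state, append the token with query $k_a$, key $0$ and value $0$. The true output $y$ satisfies

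$$Z_a\,y=\Delta v_a+I_a,\qquad Z_a=1+\sum_bK_{ab},\qquad I_a=\sum_{b\ne a}K_{ab}v_b.$$

The choice of $m$ gives

$$\varepsilon Z_a/\Delta\le2\varepsilon+0.01\le0.11,\qquad \mathbb E\|I_a\|^2=\sum_{b\ne a}K_{ab}^2\le0.01\,\Delta^2.$$

Put $\tilde v_a=Z_a\hat y/\Delta$. When the simulation succeeds, $\|\tilde v_a-v_a\|\le0.11+\|I_a\|/\Delta$.

Guess the signs of $v_a$ from those of $\tilde v_a$. Each wrong guess contributes at least $1/d$ to $\|\tilde v_a-v_a\|^2$. The simulation fails with probability at most $1/3$, so the expected fraction of wrong guesses is at most

$$\tfrac13+2(0.11^2+0.01)<0.4.$$

The state and the coins therefore predict $md$ independent uniform bits with average error below $0.4$. Let $h_2$ be the binary entropy. By Fano's inequality and the concavity of $h_2$, the mutual information between these bits and the state, given the coins, is at least $(1-h_2(0.4))\,md$. This is a lower bound on the state size. ∎

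For Remark 3.3, drop $\Delta/\varepsilon$ from the definition of $m$. Relative error $1/20$ gives $\|\tilde v_a-v_a\|\le0.05+1.05\,\|I_a\|/\Delta$, and the fraction of wrong guesses is again below $0.4$.

**Proof of Theorem 3.5.** Apply Lemma A.3 with $m=\lceil\Delta^2\rceil$. For each pair $(a,b)$, form a test input. It has $L=\lceil K_{ab}\rceil$ all-zero tokens followed by $(k_a,k_b,e_1)$. The first coordinate of the last true output is $K_{ab}/(K_{ab}+L)$. This lies in $[0,1/2]$ and is at least $1/3$ when $a=b$.

For large $C$, every test has length at most $N$, and $m^2<N$. By a union bound, some fixed $\phi,\psi$ pass all the tests. Write $\kappa(q,k)=\phi(q)^\top\psi(k)$. The simulated coordinate is

$$\hat y=\frac{\kappa(k_a,k_b)}{\kappa(k_a,k_b)+L\,\kappa(k_a,0)}\in\Big[-\frac1{20},\frac{11}{20}\Big].$$

In particular, $\kappa(k_a,0)\ne0$. The matrix

$$Q_{ab}=\frac{\kappa(k_a,k_b)}{\kappa(k_a,0)}=\frac{L\hat y}{1-\hat y}$$

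has rank at most $D$. It satisfies $|Q_{ab}|\le2(K_{ab}+1)$ and $Q_{aa}\ge\Delta/3$. Hence

$$\|Q\|_F^2\le8m(\Delta^2+C_0m+m)\le8(C_0+2)m^2,$$

and

$$D\ge\frac{(\operatorname{tr}Q)^2}{\|Q\|_F^2}\ge\frac{\Delta^2}{72(C_0+2)}.\qquad∎$$

**Proof of Theorem 3.6.** Apply Lemma A.3 with $m=\lceil\Delta/(2C_0)\rceil$, so that $\sum_{b\ne a}K_{ab}\le\Delta/2$. Let $h=\min\{d,\lfloor1/(18\varepsilon^2)\rfloor\}$. The key-value pairs are $(k_a,e_l)$ for $a\le m$ and $l\le h$. The queries are the $k_a$.

Put $E_a=\sum_l(\omega_{a,l}-1)e_l$ and choose $a$ to maximize $\|E_a\|$. Accuracy at the query $k_a$ gives

$$\frac\Delta2\|E_a\|\le\Big\|\sum_bK_{ab}E_b\Big\|\le\frac32\,\varepsilon h\Delta.$$

So $\|E_b\|^2\le9\varepsilon^2h^2\le h/2$ for every $b$. Each token of weight zero contributes $1$ to one of these squared norms. Thus at least $mh/2$ weights are nonzero. ∎

### A.3 Upper bound for the compressed head

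**Setup.** Fix the input and a degree $i\ge2$. The quantities $G_t,r_t,s_t,w_t,\pi_t$ are then deterministic. The next lemma is the standard potential argument for online Lewis weights (Cohen et al., 2016; Woodruff and Yasuda, 2023), adapted to our rounding.

**Lemma A.4.** For all $t\le N$ and $\|q\|\le R$:

1. $k_t^\top G_t^{-1}k_t\le r_t^2$.
2. $1+\sum_{j\le t}w_j\le\mu$.
3. $(q^\top G_tq)^{i/2}\le\mu^{i/2-1}P_i(q)$.

*Proof.* (1) If $r_t=1$, then $G_t\succeq k_tk_t^\top$, which gives the claim. Otherwise $r_t^2\ge\tau_t$, and $G_t\succeq G_{t-1}$ gives it.

(2) We have $\det G_j/\det G_{j-1}=1+s_j^2\tau_j$. If $\sqrt{\tau_j}\ge1/N$, then $r_j^2\le16\tau_j$, so

$$\ln(1+s_j^2\tau_j)\ge\ln(1+w_j/16)\ge w_j/32.$$

Otherwise $w_j\le r_j\le4/N$. Since $G_t\preceq(1+NR^4)G_0$, summing gives

$$\sum_{j\le t}w_j\le4+32\,d'\ln(1+NR^4).$$

(3) We have $q^\top G_0q\le1$ and $s_j^2=w_j^{1-2/i}$. By Hölder's inequality and part (2),

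$$q^\top G_tq\le1+\sum_{j\le t}w_j^{1-2/i}(q^\top k_j)^2\le\mu^{1-2/i}P_i(q)^{2/i}.\qquad∎$$

**Proof of Proposition 4.2.** The expected cache size is at most $\theta\sum_jw_j\le2m$. Now fix $t$ and $q$.

*Step 1: one space for all times.* For $j\le t$, let $W_j$ be the $(d'+t)\times d'$ matrix whose rows are those of $R^{-1}I$, then $s_1k_1^\top,\dots,s_jk_j^\top$, and then zeros. It satisfies

$$W_t^\top W_j=W_j^\top W_j=G_j.$$

Each probe has the form $\zeta_j^{ab}=W_j^\top\sigma^{ab}$, where $\sigma^{ab}$ is a uniform sign vector that is the same for every $j\le t$.

Define $x=W_tq$ and $\alpha_j=W_jG_j^{-1}k_j$. By Lemma A.4,

$$\langle x,\alpha_j\rangle=q^\top k_j,\qquad\|\alpha_j\|^i\le w_j,\qquad\|x\|^i\le\mu^{i/2-1}P_i(q).\tag{4}$$

The features become $\phi_a(q)=\prod_b\langle x,\sigma^{ab}\rangle$ and $\psi_a(j)=\prod_b\langle\alpha_j,\sigma^{ab}\rangle$.

*Step 2: the residual of the cache.* Consider the tensor

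$$\mathcal E=\sum_{j\le t}\xi_j\,\alpha_j^{\otimes i}\otimes u_j,$$

viewed as an $i$-linear map into $\mathbb R^{d+1}$. By (4), $M_i(q)$ minus the first term of (2) equals $\mathcal E(x,\dots,x)$.

The $\xi_j$ are independent and centered, with $\mathbb E\xi_j^2\le1/(\theta w_j)$. Also $\|u_j\|^2\le2$. Therefore

$$\mathbb E\|\mathcal E\|_F^2\le\sum_{j\le t}\frac{2w_j^2}{\theta w_j}\le\frac{2\mu^2}{m}.\tag{5}$$

*Step 3: estimating the residual.* Condition on the cache. The second term of (2) is the average of $m$ independent copies of

$$X=\Big(\prod_{b=1}^i\langle x,\sigma^b\rangle\Big)\,\mathcal E(\sigma^1,\dots,\sigma^i),$$

whose mean is $\mathcal E(x,\dots,x)$.

A uniform sign vector satisfies $\mathbb E\langle z,\sigma\rangle^4\le3\|z\|^4$ for every $z$. Applying Cauchy–Schwarz to each row of a matrix $U$ gives

$$\mathbb E\big[\langle x,\sigma\rangle^2\|U\sigma\|^2\big]\le3\|x\|^2\,\mathbb E\|U\sigma\|^2.$$

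We apply this to $\sigma^1,\dots,\sigma^i$ in turn and obtain

$$\mathbb E\|X\|^2\le3^i\|x\|^{2i}\,\mathbb E\|\mathcal E(\sigma^1,\dots,\sigma^i)\|^2=3^i\|x\|^{2i}\|\mathcal E\|_F^2.$$

Finally, divide by $m$, average over the cache, and use (4) and (5):

$$\mathbb E\|\hat M_i(q)-M_i(q)\|^2\le\frac{3^i}{m}\cdot\mu^{i-2}P_i(q)^2\cdot\frac{2\mu^2}{m}.\qquad∎$$

**Proof of Theorem 5.1.** Truncate the inputs as in Lemma A.2. It remains to simulate the truncated sequence to error $3\varepsilon/4$.

*One copy.* Proposition 4.2, (3) and the triangle inequality give

$$\big(\mathbb E\|\hat F-F\|^2\big)^{1/2}\le C\mu^pZ/m.$$

Take $m=\lceil C'\mu^p/\varepsilon\rceil$ for a large constant $C'$. At each position, $\|\hat F-F\|\le\varepsilon Z/32$ with probability at least $0.9$.

Stop a copy if its caches together exceed $40pm$ tokens. By Markov's inequality, this has probability at most $0.1$. A copy outputs $0$ if it has stopped or its denominator is zero.

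*Precision.* The numbers $R,s_t,\pi_t$ are powers of two whose exponents have size $O(\Lambda)$. So the caches, the probes, $G_t$ and the terms of degrees $0$ and $1$ are stored exactly, with $O(\Lambda)$ bits per entry. We also have

$$|\xi_t|\le N^{2p},\qquad\|G_t^{-1}k_t\|\le R^3,\qquad\|\zeta_t\|\le\sqrt{d'}+NR.$$

Hence $A_a$ and $\phi_a(q)$ are bounded by a fixed polynomial in $N,R,d$. Round each increment of $A_a$ to a sufficiently fine grid of width $2^{-O(\Lambda)}$. By (3), this changes $\hat F$ by at most $\varepsilon Z/32$.

By Lemma A.1, each copy is now within $\varepsilon/4$ of the true output at a given position with probability at least $0.8$.

*Combining copies.* Use $O(\log N)$ copies. By Hoeffding's inequality and a union bound, with probability at least $1-1/N$, a strict majority is within $\varepsilon/4$ at every position. Any member of that majority passes the selection rule of Section 5. Any candidate that passes is within $\varepsilon/2$ of some member, and so within $3\varepsilon/4$ of the true output.

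*Cost.* Each copy stores $O(md)$ numbers and uses $O(md)$ operations per token, where $m=O(\Lambda^pd'^p/\varepsilon)$. Selection adds $O(d\log^2N)$ operations. The copies share $G_t$. One linear solve per degree suffices, because

$$G_t^{-1}k_t=\frac{G_{t-1}^{-1}k_t}{1+s_t^2\tau_t}.\qquad∎$$

### A.4 The deterministic upper bound

**Setup.** Let $\mathcal N(A,A')$ be the least number of translates of $A'$ that cover $A$, and let $B_2$ be the Euclidean unit ball. We use three published results.

- **Sudakov's inequality and its dual** (the latter due to Pajor and Tomczak-Jaegermann; see Ledoux and Talagrand, 1991, Section 3.3). Let $\mathcal C$ be a symmetric convex body with polar $\mathcal C^\circ$. Let $g=\mathbb E\sup_{z\in\mathcal C}\langle\Gamma,z\rangle$ for a standard Gaussian $\Gamma$. For every $r>0$, both $\log\mathcal N(\mathcal C,rB_2)$ and $\log\mathcal N(B_2,r\mathcal C^\circ)$ are $O(g^2/r^2)$.
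- **Gaussian tensors** (Tomioka and Suzuki, 2014). For a standard Gaussian tensor of fixed order with dimensions $n_1,\dots,n_l$, the expected maximum inner product with a tensor product of unit vectors is $O(\sqrt{n_1+\dots+n_l})$.
- **Lewis's theorem** (Lewis, 1978). If finitely many vectors $a_j$ span $\mathbb R^{d'}$ and $i\ge2$, some invertible $U$ satisfies $\sum_j\|Ua_j\|^{i-2}(Ua_j)(Ua_j)^\top=I$.

For $2\le i\le2p$, let $\mathcal C_i\subset(\mathbb R^{d'})^{\otimes i}\otimes\mathbb R^{d+1}$ be the convex hull of the tensor products of unit vectors. Every $\mathcal A\in\mathcal C_i^\circ$ satisfies $\|\mathcal A(x,\dots,x)\|\le\|x\|^i$.

**Lemma A.5.** For every $\delta>0$, $\log\mathcal N(\mathcal C_i,\delta\mathcal C_i^\circ)=O(d/\delta)$.

*Proof.* We use the standard factorization through the Euclidean ball:

$$\mathcal N(\mathcal C_i,\delta\mathcal C_i^\circ)\le\mathcal N(\mathcal C_i,\sqrt\delta B_2)\cdot\mathcal N(B_2,\sqrt\delta\,\mathcal C_i^\circ).$$

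Here $g=O(\sqrt d)$ because $d'\le d$. Apply the two Sudakov inequalities. ∎

For a multiset $X$ of key-value pairs, write $F_X$ and $Z_X$ for its sums $F$ and $Z$.

**Lemma A.6.** Let $0<\eta<1$. The nonempty multisets of at most $N$ pairs can be given labels of

$$O\big(d\,d'^p/\eta+d\,d'\log(2NRd/\eta)\big)$$

bits with the following property. If $X$ and $X'$ have the same label, then $|X|=|X'|$ and

$$\|F_{X'}(q)-F_X(q)\|\le\eta\,Z_X(q)\qquad\text{for all }\|q\|\le R.$$

*Proof.* The label records $|X|$. It also records $\sum_ju_j$ and $\sum_jk_j\otimes u_j$, with entries rounded to a grid of width $c\eta/(Rd)$. By (3), degrees $0$ and $1$ then contribute at most $\eta Z_X/2$ to the difference.

Fix $i\ge2$. Apply Lewis's theorem to the keys of $X$ together with $R^{-1}e_1,\dots,R^{-1}e_{d'}$. Taking the trace gives $\sum_j\|Ua_j\|^i=d'$. For $\|q\|\le R$, the added vectors contribute at most $1$ to $\sum_j|q^\top a_j|^i$. So Hölder's inequality gives

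$$\|U^{-\top}q\|^2=\sum_j\|Ua_j\|^{i-2}(q^\top a_j)^2\le d'^{\,1-2/i}P_i(q)^{2/i}.$$

These two relations bound $\|U\|$ and $\|U^{-1}\|$ by a polynomial in $N,R,d'$. We can therefore round $U$ to a matrix $\tilde U$ with $O(\log(2NRd'))$ bits per entry and $\|\tilde UU^{-1}-I\|\le1/2$.

Put $x=\tilde U^{-\top}q$ and $\mathcal A_X=\sum_j(\tilde Uk_j)^{\otimes i}\otimes u_j$. Then

$$M_i(q)=\mathcal A_X(x,\dots,x),\qquad \mathcal A_X\in Cd'\,\mathcal C_i,\qquad\|x\|^i\le Cd'^{\,i/2-1}P_i(q).$$

Fix a cover of $Cd'\mathcal C_i$ by translates of $Cd'\delta\,\mathcal C_i^\circ$, as in Lemma A.5. The label records $\tilde U$ and one translate that contains $\mathcal A_X$.

If $X'$ has the same label, it has the same $\tilde U$ and hence the same $x$. Its degree-$i$ sum therefore differs from that of $X$ by at most

$$Cd'\delta\|x\|^i\le C\delta\,d'^p\,Z_X(q).$$

Take $\delta=c\eta/d'^p$, so that the degrees $i\ge2$ contribute at most $\eta Z_X/2$ in total. Each translate is then specified by $O(d\,d'^p/\eta)$ bits. ∎

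**Proof of Theorem 3.1(b).** After the truncation of Lemma A.2, the full KV-cache takes $O(\Lambda dN)$ bits and the standard recurrence takes $O(\Lambda d\,d'^{2p})$ bits. It remains to achieve $O(\Lambda^2d\,d'^p/\varepsilon)$. We use the standard merge-and-reduce scheme.

Let $\eta=\varepsilon/(8\log_2(2N))$ and fix one representative multiset for each label that occurs in Lemma A.6. The model keeps at most one label at each level $\ell\le\log_2N$, standing for a block of $2^\ell$ tokens. The label of a new token enters at level $0$. Whenever a level has two labels, we take the union of their representatives and pass its label to the next level.

We claim that the representative $Y$ of a true block $X$ at level $\ell$ satisfies

$$\|F_Y-F_X\|\le\gamma_\ell Z_X,\qquad\gamma_\ell=(1+\eta)^{\ell+1}-1.$$

For $\ell=0$, this is Lemma A.6. For $\ell\ge1$, let $Y'$ be the union of the two representatives from the previous level. By induction, $\|F_{Y'}-F_X\|\le\gamma_{\ell-1}Z_X$, and so $Z_{Y'}\le(1+\gamma_{\ell-1})Z_X$. Replacing $Y'$ by $Y$ adds error at most $\eta Z_{Y'}$, which proves the claim.

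Every $\gamma_\ell$ is at most $e^{\varepsilon/8}-1\le\varepsilon/4$. The model sums $F_Y(q_t)$ over its current representatives and normalizes. By Lemma A.1, the output error is at most $\varepsilon$. The state consists of $O(\log N)$ labels, which take

$$O\big(d\,d'^p\log^2N/\varepsilon+d\,d'\Lambda\log N\big)=O(\Lambda^2d\,d'^p/\varepsilon)$$

bits. ∎

**Proof of Corollary 3.4.** Replace every Taylor head by the deterministic model just constructed. By induction over positions and layers, each run of the new model is a run of the original with perturbations of norm at most $\varepsilon$. So the new model answers correctly.

Fix $J$ distinct keys. The state after reading the pairs determines the answer to each of the $J$ possible queries, and hence all $J$ values. It must therefore take at least $V^J$ values. It has $B+O(H\Lambda^2d\,d'^p/\varepsilon)$ bits, which gives the bound. ∎
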